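# The Cutoff for Individual Testing in Nonadaptive Group Testing with Approximate Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ items is defective independently with probability $\delta$, and $t\le n$ noiseless nonadaptive group tests are available. Agarwal, Jaggi and Mazumdar gave a converse trading $t/n$ against reconstruction error, which makes individual testing essentially optimal for $\delta\gtrsim0.347$ as the error vanishes. Later work settled the threshold for exact recovery, but left open the least expected number of misclassified items. We determine this number for all $n$ and $t$ when $\delta\ge\delta_c=0.26465\ldots$, the root in $(0,1/2)$ of $3\delta+4\delta^2(1-\delta)=1$. It equals $\min\{\delta,1-\delta\}(n-t)$, so it is optimal to test $t$ items individually and guess the rest. The cutoff is sharp: for $\delta<\delta_c$, pooling is strictly better whenever $3\le t<n$. We also show that, as $\delta\to0$, the optimal number of tests per item for an expected error fraction $D\in[\delta^{1+c},\delta]$ is $(1-D/\delta)(H(\delta)+O(\delta^{1+c}))$. Here $H$ is the binary entropy and $c>0$ is an absolute constant.

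## 1 Introduction

Group testing, introduced by Dorfman [5], asks us to infer which of $n$ items are defective from tests on pools of items. A test is positive exactly when its pool contains a defective. We study nonadaptive designs, whose pools are all fixed in advance, in the linear regime, where items are defective independently with a constant probability $\delta$. Two recovery criteria are standard.

1. **Exact recovery.** The whole defective set must be found, except with probability $\epsilon$.
2. **Approximate recovery.** The expected number of misclassified items, counting false positives and false negatives alike, must be at most $Dn$.

The main theorem of Agarwal, Jaggi and Mazumdar [1] is a bound $t/n\ge g_\delta^{-1}(H(\delta)-\epsilon)$ for an explicit function $g_\delta$. As $\epsilon\to0$, it reaches $1$ for $\delta\gtrsim0.347$. Their argument uses the error only through Fano's inequality, so it addresses approximate recovery too, with $H(D)$ in place of $\epsilon$.

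The threshold for exact recovery has since been found for every $\delta$. Aldridge [2] showed that the error probability is bounded away from zero when $t<n$. Bay, Price and Scarlett [4] showed that it tends to one when $t/n$ stays below a constant less than one.

A design with $t/n$ bounded below one should therefore be judged by how many mistakes it makes, and here much less is known. Shannon's bound gives $t/n\ge H(\delta)-H(D)$. Koliander and Pichler [7] develop bounds of this kind and pose the determination of the group testing distortion-rate function as an open problem. Tan, Tan and Scarlett [9] analyse approximate recovery with doubly regular designs. For sublinear sparsity, Scarlett and Cevher [8] show that allowing mistakes saves little at first order. We know of no earlier determination of the optimal nonadaptive tradeoff at any fixed $\delta<1/2$.

| Criterion | Range | Tests per item | Source |
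|---|---|---|---|
| Exact, $\epsilon\to0$ | $\delta\gtrsim0.347$ | $\ge1-o(1)$ | [1] |
| Exact, $\epsilon\to0$ | fixed $\delta$ | $\ge1$ | [2] |
| Exact, fixed $\epsilon<1$ | fixed $\delta$ | $\ge1-o(1)$ | [4] |
| Approximate | $D\le\delta\le1/2$ | $\ge H(\delta)-H(D)$ | see [7] |
| Approximate | $\delta_c\le\delta\le1/2$, $D\le\delta$ | $=1-D/\delta$ | Theorem 8 |
| Approximate | $\delta\to0$, $\delta^{1+c}\le D\le\delta$ | $=(1-D/\delta)(H(\delta)+O(\delta^{1+c}))$ | Theorem 9 |

*Table 1. Nonadaptive testing in the linear regime.*

### 1.1 Our Contributions and Techniques

Our main result, Theorem 8, says that for $\delta\le1/2$ every design and decoder misclassify at least
$$\delta n-\max\{\delta,\delta_c\}\,t$$
items on average. For $\delta\ge\delta_c$ this is attained for every $t\le n$. Thus the optimality of individual testing in [1] extends from vanishing error to every level of distortion and every finite $n$. The constant $0.347$ is replaced by $\delta_c$, which cannot be lowered.

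Theorem 2 gives a second converse, stronger for small $\delta$. It improves Fano's inequality by using the monotonicity of the tests. Theorem 9 matches it as $\delta\to0$, in the range shown in Table 1.

The converses in [2, 4] count *totally disguised* items, those whose every test contains some other defective. The correlation bound they use goes back to [1, Lemma 4]. Such items account for only part of the error. We also count the errors that arise when the decoder cannot tell which of two items made a test positive (Lemmas 4 and 5). We then take a smallest counterexample, restrict its local structure by revealing items to the decoder, and finish by discharging, as in graph colouring proofs. All numerical checks can be done by hand.

Section 2 proves the converses. Section 3 compares them with achievability results, and Section 4 lists open questions.

## 2 Impossibility Results for Approximate Recovery

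### 2.1 Notation and Model

Let $X_1,\dots,X_n$ be i.i.d. Bernoulli$(\delta)$ with $0<\delta<1$. Put $q=1-\delta$ and $\Delta=1-2\delta$. Logarithms are to base 2.

A design $M$ is a list of $t$ tests $a\subseteq[n]$, with outcomes $Y_a=\bigvee_{i\in a}X_i$. The *degree* $d_i$ is the number of tests containing $i$. An item of degree one is a *leaf*. The *partners* of $i$ are the other items in its tests. A test is *big* if it has at least three items. A design is *linear* if no two items share two tests.

Put $\pi_i=\Pr(X_i=1\mid\mathbf Y)$. The least probability of misclassifying $i$ is $e_i=\mathbb E\min\{\pi_i,1-\pi_i\}$, and revealing extra information cannot increase it. The least expected number of mistakes is $\operatorname{Err}(M)=\sum_ie_i$. Let $R(\delta,D)$ be the infimum of $t/n$ over all $n$ and all designs with $\operatorname{Err}(M)\le Dn$. We write
$$\varepsilon_i=e_i/\delta,\qquad u_k=1-q^{k-1},\qquad u(a)=u_{|a|}.$$
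So $u(a)$ is the probability that $a$ contains a defective besides one specified member.

We use Harris's inequality [6]: increasing events under a product measure are nonnegatively correlated.

The function $3\delta+4q\delta^2$ increases on $(0,1/2)$. It equals $1$ at a point $\delta_c\in(0.26465,0.26466)$.

### 2.2 Simple Converse Bounds

If $i$ lies in a negative test, then $\pi_i=0$. Otherwise, changing $X_i$ from 0 to 1 preserves the outcomes and multiplies the probability of the configuration by $\delta/q$. Hence
$$\pi_i\in\{0\}\cup[\delta,1].\tag{1}$$

**Theorem 1.** *If $\delta\ge1/2$, then $\operatorname{Err}(M)\ge q(n-t)$.*

*Proof.* By the argument for (1), it is optimal to declare defective every item that lies in no negative test. This makes at least $qn-\sum_a|a|q^{|a|}$ mistakes on average, and $kq^k\le q$ for integers $k\ge0$ when $q\le1/2$. ∎

**Theorem 2.** *Let $\delta\le1/2$, and put*
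$$A=\frac{H(\delta)}{\delta},\qquad B=A+\log\frac{1+\sqrt{1-2^{2-A}}}{2}.$$
*Every design satisfies $t\ge H(\mathbf Y)\ge B\,(\delta n-\operatorname{Err}(M))$. As $\delta\to0$, we have $\delta B=H(\delta)-O(\delta^2)$.*

*Proof.* The ratio $H(x)/x$ decreases. So $A\ge2$, and (1) gives $H(\pi_i)\le A\pi_i$. The definition of $B$ gives $2^{B-A}+2^{-B}=1$, so Gibbs' inequality yields $H(\pi_i)\le(A-B)\pi_i+B(1-\pi_i)$. Together,
$$H(\pi_i)\le A\pi_i-B(2\pi_i-1)_+.$$
Since $\mathbb E\pi_i=\delta$ and $\mathbb E(2\pi_i-1)_+=\delta-e_i$, we obtain $I(X_i;\mathbf Y)\ge B(\delta-e_i)$. Independence of the $X_i$ gives $H(\mathbf Y)\ge\sum_iI(X_i;\mathbf Y)$. Finally, $2^{-A}\le\delta$ implies $A-B=O(\delta)$. ∎

### 2.3 Lower Bounds on the Error of One Item

From now on $\delta\le1/2$. An *$m$-star* has a centre $h$, leaves $l_1,\dots,l_m$, and the $m$ tests $\{h,l_j\}$.

**Lemma 3.** *An $m$-star has $\operatorname{Err}=\delta\sigma_m$, where*
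$$\sigma_m=q\delta^{m-1}+m\min\{q,\ \delta+q\delta^{m-1}\}.$$
*In particular, $\sigma_3=3\delta+4q\delta^2$ for $\delta\le1/3$.*

*Proof.* If some test is negative, all statuses are determined. The all-positive outcome has joint probability $\delta$ with $X_h=1$ and $q\delta^m$ with $X_h=0$. For a leaf, the corresponding probabilities are $\delta(\delta+q\delta^{m-1})$ and $q\delta$. Add the minima. ∎

**Lemma 4.** *Let $i\ne j$. Let $E_{ij}$ be the event that every test containing $i$ but not $j$ has a defective other than $i$. Let $\alpha_{ij}$ be the product of $u(a)$ over these tests. Then*
$$\varepsilon_i\ \ge\ \delta\Pr(E_{ij})+\Delta\Pr(E_{ij}\cap E_{ji})\ \ge\ \alpha_{ij}(\delta+\Delta\alpha_{ji}).$$

*Proof.* Reveal all items except $i$ and $j$; this determines both events. On $E_{ij}$, the outcomes are functions of $(X_i\vee X_j,X_j)$, so the error for $i$ is at least $\delta^2$. On $E_{ij}\cap E_{ji}$, they are functions of $X_i\vee X_j$, so the error is at least $q\delta$. Since $q-\delta=\Delta$, the first inequality follows. The second is Harris's inequality. ∎

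The next lemma uses several partners at once. Put
$$\kappa=\Delta/q,\qquad c_{j,a}=\prod_{b\ni j,\ b\ne a}u(b).$$

**Lemma 5.** *In a linear design, give the partners of an item $i$ weights $\omega_j\ge0$ such that*
$$\sum_{j\in a\setminus i}\omega_j\le1\quad\text{for each }a\ni i,\qquad\sum_{a\ni i}\max_{j\in a\setminus i}\omega_j\le\kappa.$$
*Put $\beta_a=\sum_{j\in a\setminus i}\omega_jc_{j,a}$. Then*
$$\varepsilon_i\ge\prod_{a\ni i}u(a)+\sum_{a\ni i}(1-u(a))\,\beta_a\prod_{b\ni i,\ b\ne a}u(b).\tag{2}$$
*The right side is nondecreasing in each of the variables $u(a),\beta_a\in[0,1]$.*

*Proof.* All events below concern the items other than $i$. Let $Z$ be the outcomes of the tests not containing $i$, and let $G$ be the event that $i$ is totally disguised. Let $\phi(Z)\in\{0,1\}$ be the optimal guess for $X_i$ when all tests containing $i$ are positive and the others show $Z$. Considering $X_i=1$ and $X_i=0$ separately gives
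$$\varepsilon_i\ge\mathbb E[1-\phi]+\frac q\delta\,\mathbb E[\phi\mathbf 1_G].\tag{3}$$

For a partner $j$ in the test $a$, let $F_j$ be the following event: $a\setminus i$ has no defective, while every other test containing $i$ or $j$ has a defective outside $a$. Linearity and Harris's inequality give
$$\Pr(F_j)\ge(1-u(a))\,c_{i,a}c_{j,a},\qquad\Pr(G)\ge\prod_{a\ni i}u(a).$$
On $F_j$, the test $a$ is the only test of $i$ with no other defective. So $F_j$ is disjoint from $G$, and from every $F_{j'}$ with $j'$ in a different test of $i$. The first condition on the weights therefore gives
$$W:=\mathbf 1_G+\sum_j\omega_j\mathbf 1_{F_j}\le1.$$

Let $F_j^+\subseteq G$ be the image of $F_j$ under making $j$ defective. This map preserves $Z$ and multiplies probabilities by $\delta/q$. On $F_j^+$, the item $j$ is the only defective in $a\setminus i$, so these events are disjoint for partners in the same test. The second condition therefore gives $\sum_j\omega_j\mathbf 1_{F_j^+}\le\kappa\mathbf 1_G$. Since $q/\delta=1+\kappa q/\delta$,
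$$\frac q\delta\mathbb E[\phi\mathbf 1_G]\ge\mathbb E[\phi\mathbf 1_G]+\frac q\delta\sum_j\omega_j\mathbb E[\phi\mathbf 1_{F_j^+}]=\mathbb E[\phi W].$$
By (3), $\varepsilon_i\ge\mathbb E[(1-\phi)W]+\mathbb E[\phi W]=\mathbb EW$, which proves (2). Monotonicity follows by differentiation. ∎

### 2.4 Structure of a Smallest Counterexample

Fix $\delta\in[\delta_c,1/2]$. We aim to show that
$$s(M):=\sum_i\varepsilon_i+t-n$$
is always nonnegative. Throughout this range of $\delta$,
$$\begin{gathered}u_3\ge0.459,\quad u_4\ge0.602,\quad u_5\ge0.707,\quad u_6\ge0.784,\\ \Delta\le0.4707,\quad1-3\delta\le0.20605,\quad q\delta\ge0.1946,\quad\delta+\Delta u_3\ge0.48.\end{gathered}\tag{4}$$
The last bound holds because $\delta+0.459\Delta=0.459+0.082\delta$.

In any design, reveal a nonempty set $S$ of items. Delete these items, the tests contained in $S$, and the tests containing a revealed defective. Call the resulting random design $M'$, and let $K(S)$ be the expected number of deleted tests. The remaining items are still i.i.d., and the revelation cannot increase their errors. Hence
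$$s(M)\ge\sum_{i\in S}\varepsilon_i+K(S)-|S|+\mathbb E\,s(M').\tag{5}$$

Suppose now that $s(M)<0$, and that $M$ has the fewest items among such designs. We may assume it has no empty tests. Then (5) gives
$$\sum_{i\in S}\varepsilon_i+K(S)<|S|\qquad\text{for all }S\ne\emptyset.\tag{6}$$
Taking $S=\{i\}$ shows that no test has size one and that
$$\varepsilon_i<1-\delta d_i.\tag{7}$$
An untested item has $\varepsilon_i=1$, and $\delta>1/4$. So all degrees lie in $\{1,2,3\}$, and degree 3 requires $\delta<1/3$.

Call two items *twins* if they lie in exactly the same tests. Lemma 4 would give them $\varepsilon_i\ge q$, contrary to (7). So there are no twins, and each test has at most one leaf.

**Lemma 6.** *The design $M$ is linear. If it has a test of size two, then $\delta<1/3$, and each item of that test has degree two, lies also in a test of size three, and has $\varepsilon_i\ge0.22$.*

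*Proof.* **Step 1: there is no test $\{i,j\}$ with $d_i=3$ and $d_j\ge2$.** Suppose there is, and reveal $i$. If $X_i=0$, then $M'$ contains the test $\{j\}$ and another test containing $j$. Applying (5) to $M'$ and $\{j\}$ then gives $s(M')\ge\delta$. Lemma 4 gives $\varepsilon_i\ge\delta^3$. So (5) yields the contradiction
$$s(M)\ge\delta^3+3\delta-1+q\delta\ge0.0185+0.7939-1+0.1946>0.$$

**Step 2: no item $h$ of degree $d\ge2$ is the centre of an $m$-star, $m\ge1$, with its other $d-m$ tests big.** Suppose one is, and let $S$ be the items of the star. Then $K(S)=m+(d-m)\delta$.

To bound the errors in $S$, reveal everything outside $S$. With probability at least $u_3^{d-m}$, every big test of $h$ has a revealed defective, and Lemma 3 applies. Otherwise reveal $h$ too, which leaves error $\delta^2$ at each leaf. Since $\sigma_m\ge m\delta$,
$$\sum_{i\in S}\varepsilon_i\ge m\delta+u_3^{d-m}(\sigma_m-m\delta).$$
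So (6) requires $u_3^{d-m}(\sigma_m-m\delta)<1-d\delta$. This fails in all five cases, where we use $\delta<1/3$ when $d=3$:

| $(d,m)$ | Reason |
|---|---|
| $(2,1)$ | $u_3(2-3\delta)\ge\frac52u_3\Delta\ge\Delta$ |
| $(2,2)$ | $\sigma_2=\min\{2q+q\delta,\ 2\delta+3q\delta\}\ge1$ |
| $(3,1)$ | $u_3^2(2-3\delta)\ge0.21>1-3\delta$ |
| $(3,2)$ | $3q\delta u_3\ge0.26>1-3\delta$ |
| $(3,3)$ | $4q\delta^2\ge1-3\delta$, because $\delta\ge\delta_c$ |

By Steps 1 and 2, items of degree three lie only in big tests.

**Step 3: tests of size two are disjoint.** View these tests as the edges of a multigraph, which has maximum degree at most two. A cycle has $K(S)=|S|$, contrary to (6). So each nontrivial component is a path $S=\{v_0,\dots,v_m\}$. Each end is either a leaf or is *attached* to one big test.

Write $K(S)=m+K'$. Each attached end contributes $\delta$ to $K'$, except that $K'=u_3$ when both ends lie in the same big test. By (6),
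$$\sum_{i\in S}\varepsilon_i+K'<1.\tag{8}$$

Suppose $m\ge2$. Lemma 4 gives $\varepsilon_{v_0}\ge2q\delta\alpha$ and $\varepsilon_{v_1}\ge\delta(\delta+\Delta\alpha)$, where $\alpha=1$ if $v_0$ is a leaf and $\alpha\ge u_3$ otherwise. These bounds are at least $(0.389,\,0.194)$ at a leaf end and $(0.178,\,0.127)$ at an attached end.

If $m\ge3$, each end and its neighbour contribute more than $1/2$ to (8). Indeed, they contribute at least $0.389+0.194$ or $0.178+0.127+u_3/2$. This is impossible.

If $m=2$, Step 2 excludes two leaf ends. The other cases also violate (8):

- One leaf end gives at least $0.389+0.194+0.178+0.264>1$.
- Ends attached to different tests give at least $2(0.178)+0.127+0.529>1$.
- If both ends are attached to the same test, then $E_{v_1v_0}=\{X_{v_2}=1\}\subseteq E_{v_0v_1}$. The first inequality of Lemma 4 gives $\varepsilon_{v_0}\ge\delta u_3+\Delta\delta=\delta(1-\delta^2)\ge0.246$, and likewise for $v_2$. The total is at least $2(0.246)+0.127+0.459>1$.

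**Step 4: isolated edges.** We now have $m=1$. By Step 2 and the absence of twins, the ends are attached to distinct big tests $b,b'$. Lemma 4 and (8) give
$$\delta\,(u(b)+u(b'))+2\Delta\,u(b)u(b')<\Delta.$$
If $\delta\ge1/3$, the left side is at least $10/27>\Delta$. If one of the two tests has size at least four, it is at least $0.28+0.55\Delta>\Delta$. Hence $\delta<1/3$ and $|b|=|b'|=3$. Each end has $\varepsilon_i\ge u_3(\delta+\Delta u_3)\ge0.22$.

**Step 5: linearity.** Suppose $i$ and $j$ share two tests. They are not twins, so they share exactly two, and we may assume $d_j=3$. The third test of $j$ is big. If $d_i=2$, Lemma 4 gives $\varepsilon_i\ge\delta+\Delta u_3\ge0.48$. If $d_i=3$, it gives $\varepsilon_i\ge u_3(\delta+\Delta u_3)\ge0.22$. Both contradict (7). ∎

There are thus four classes of items:

- *leaves*;
- *linked* items, which lie in a test of size two;
- *double* items, which have degree two and lie only in big tests;
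- *triple* items, which have degree three and lie only in big tests.

Call linked and triple items *weak*. The *type* of a double or triple item is the sorted list of the sizes of its tests.

**Lemma 7.** *We have $\delta<1/3$. Leaves lie in tests of size three or four. The only possible types are*
$$(3,3),\ (3,4),\ (3,5),\ (4,4),\ (3,3,3),\ (3,3,4),\ (3,3,5).$$

*Proof.* Suppose $\delta\ge1/3$. There are no weak items, and each test has at most one leaf, so some item $i$ is double. Apply Lemma 5 with weight $\kappa$ on one partner. Since $\Delta\le1/3$,
$$\varepsilon_i\ge u_3^2(1+q\Delta)\ge\tfrac{25}{81}(1+\Delta/2)>\Delta,$$
contrary to (7). Hence $\delta<1/3$, and $1/2\le\kappa\le2/3$.

For an item $j$ in a big test $a$, we have the following bounds. The last row defines $z_j$.

| Class of $j$ | leaf | double | weak |
|---|---|---|---|
| $c_{j,a}\ge$ | $1$ | $0.459$ | $0.21$ |
| $\kappa c_{j,a}\ge z_j:=$ | $0.5$ | $0.277$ | $0.135$ |

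To check the last row, note that $\kappa u_3$, $\kappa u_3^2$ and $\kappa\delta$ are log-concave in $\delta$, so it suffices to evaluate them at the endpoints. At $\delta=0.26465$ they exceed $0.293$, $0.135$ and $0.169$. At $\delta=1/3$ they equal $5/18$, $25/162$ and $1/6$.

For a leaf $i$ in a test $a$ of size $k$, give every partner weight $1/(k-1)\le\kappa$. Then (2) becomes
$$1-\varepsilon_i\le\frac{q^{k-1}}{k-1}\sum_{j\in a\setminus i}(1-c_{j,a}).\tag{9}$$
For $k\ge5$ the right side is at most $0.293\cdot0.79<\delta$, contrary to (7).

For a double or triple item $i$ of degree $d$, choose $\min\{|a|-1,d+1\}$ partners in each of its tests $a$, and give them weight $\kappa/d$. This is allowed because $\kappa\le2/3$. Let $Z_a$ be the sum of $z_j$ over the chosen partners in $a$. Let $\bar u(a)$ be the lower bound on $u(a)$ from (4), using $0.784$ for all sizes at least six. Lemma 5 gives
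$$\varepsilon_i\ge P+\sum_{a\ni i}w_aZ_a,\qquad P=\prod_{a\ni i}\bar u(a),\qquad w_a=\frac{1-\bar u(a)}{d}\prod_{b\ni i,\,b\ne a}\bar u(b).\tag{10}$$

Using only $z_j\ge0.135$, this bound exceeds $0.518$ for type $(4,5)$, $0.213$ for type $(3,4,4)$, and $0.208$ for type $(3,3,6)$. Each contradicts (7). By the monotonicity in Lemma 5, coordinatewise larger types are excluded too.

It remains to exclude type $(3,k)$ with $k\ge6$. By what we have shown, a test of size at least six contains only double items. Give weight $\kappa/4$ to five partners in that test, and weight $3\kappa/4$ to both partners in the test of size three. The two values of $\beta_a$ are then at least $0.346$ and $0.2025$. By (2),
$$\varepsilon_i\ge0.459\cdot0.784+0.216\cdot0.346\cdot0.459+0.541\cdot0.2025\cdot0.784>0.48,$$
again contrary to (7). ∎

### 2.5 General Testing Matrix

We now show that the counterexample cannot exist. Give item $i$ the charge $\varepsilon_i+\sum_{a\ni i}1/|a|$. The total charge is $s(M)+n<n$. Within each big test, of size $k$, move charge as follows.

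- If the test has no leaf, each weak item pays $\theta_k$ to each double item, where $\theta_3=0.022$ and $\theta_4=\theta_5=0.008$.
- If the test has a leaf, each weak item pays $\lambda_k$ to the leaf, where $\lambda_3=0.048$ and $\lambda_4=0.022$.

We check that every item ends with charge at least 1.

**Linked items** end with at least $0.22+\frac12+\frac13-0.048>1$.

**Leaves.** By (9), it suffices that for each partner $j$, the quantity $q^{k-1}(1-c_{j,a})/(k-1)$ is at most $1/(k(k-1))$ plus the payment from $j$.

- For $k=3$, it is at most $0.147<\frac16$ if $j$ is double, and at most $0.214<\frac16+\lambda_3$ if $j$ is weak.
- For $k=4$, the corresponding bounds are $0.072<\frac1{12}$ and $0.105<\frac1{12}+\lambda_4$.

**Double and triple items.** For a test $a\ni i$ of size $k$, let $\mu_a$ be $w_aZ_a$ plus the net amount that $i$ receives in $a$. By (10), the final charge of $i$ is at least $P+\sum_{a\ni i}(1/|a|+\mu_a)$. The rules give these lower bounds on $\mu_a$:

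| Class of $i$ | $a$ has no leaf | $a$ has a leaf (so $k\le4$) |
|---|---|---|
| double | $\min\{k-1,3\}\cdot\min\{0.277w_a,\ 0.135w_a+\theta_k\}$ | $(0.5+0.135(k-2))w_a$ |
| triple | $(k-1)\min\{0.135w_a,\ 0.277w_a-\theta_k\}$ | $(0.5+0.135(k-2))w_a-\lambda_k$ |

Taking the smaller applicable entry gives the next table. Values are rounded down and listed once for each distinct test size.

| Type | $P$ | $w_a$ | $\mu_a\ge$ | Final charge $\ge$ |
|---|---|---|---|---|
| $(3,3)$ | 0.2106 | 0.1241 | 0.0687 | 1.014 |
| $(3,4)$ | 0.2763 | 0.1628, 0.0913 | 0.0879, 0.0609 | 1.008 |
| $(3,5)$ | 0.3245 | 0.1912, 0.0672 | 0.0956, 0.0512 | 1.004 |
| $(4,4)$ | 0.3624 | 0.1197 | 0.0724 | 1.007 |
| $(3,3,3)$ | 0.0967 | 0.0379 | −0.0240 | 1.024 |
| $(3,3,4)$ | 0.1268 | 0.0498, 0.0279 | −0.0165, −0.0009 | 1.009 |

Only type $(3,3,5)$ remains. Here $P\ge0.1489$, and $w_a$ is at least $0.0585$ for size three and $0.0205$ for size five. Using $z_j\ge0.135$ in (10) gives $\varepsilon_i\ge0.1915$.

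Suppose the four partners in the tests of size three included a leaf or two double items. Then (10) would give $\varepsilon_i\ge0.1915+0.284\cdot0.0585>0.208$, contrary to (7). So $i$ pays at most $\theta_3+4\theta_5=0.054$, and ends with at least $0.1915+\frac{13}{15}-0.054>1$.

The total charge is therefore at least $n$, a contradiction. Hence $s(M)\ge0$ for every design when $\delta\in[\delta_c,1/2]$. This leads to the main result.

**Theorem 8.** *For $0<\delta\le1/2$, every nonadaptive design with $n$ items and $t$ tests satisfies*
$$\operatorname{Err}(M)\ge\delta n-\max\{\delta,\delta_c\}\,t.\tag{11}$$
*Moreover, $\delta_c$ is the exact cutoff for individual testing:*

1. *If $\delta_c\le\delta<1$ and $0\le t\le n$, the minimum of $\operatorname{Err}(M)$ is $\min\{\delta,q\}(n-t)$. It is attained by testing $t$ items individually.*
2. *If $0<\delta<\delta_c$ and $3\le t<n$, some design has*
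$$\operatorname{Err}(M)=\delta(n-t)-\delta(1-3\delta-4q\delta^2)\min\{\lfloor t/3\rfloor,\ n-t\}<\delta(n-t).$$

*Proof.* For $\delta\in[\delta_c,1/2]$, inequality (11) is the statement $s(M)\ge0$. Together with Theorem 1, this proves part 1.

For $\delta<\delta_c$, generate the statuses in two stages. Make each item eligible independently with probability $\delta/\delta_c$, and make each eligible item defective with probability $\delta_c$. Reveal the eligible set, of size $N$ say. The case $\delta=\delta_c$ gives $\operatorname{Err}(M)\ge\delta_c(\mathbb EN-t)=\delta n-\delta_ct$.

For part 2, put $m=\min\{\lfloor t/3\rfloor,n-t\}$. Use $m$ disjoint 3-stars, test $t-3m$ further items individually, and leave the other $n-t-m$ untested. Lemma 3 gives the stated error. ∎

## 3 Discussion and Comparison

Theorem 8 gives
$$R(\delta,D)=1-D/\delta\qquad(\delta_c\le\delta\le1/2,\ \ 0\le D\le\delta).$$
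In this range it answers the nonadaptive Hamming-distortion case of the question in [7], and no converse can be stronger. For example, at $\delta=0.3$ and $D=0.1$, Shannon's bound requires about $0.412$ tests per item, whereas the true value is $2/3$.

The adaptivity gap observed in [1] also persists at every distortion. Ungar's pairwise algorithm [10] classifies all items with $(3-q-q^2)/2$ expected tests per item, which is less than one for $\delta<(3-\sqrt5)/2$. Apply it to a fraction $1-D/\delta$ of the items and declare the others nondefective. For $\delta_c\le\delta<(3-\sqrt5)/2$ and every $D<\delta$, this uses fewer than $R(\delta,D)$ expected tests per item.

For small $\delta$, Theorem 2 is the stronger converse, and it is nearly attained.

**Theorem 9.** *There is an absolute constant $c>0$ such that, as $\delta\to0$, uniformly for $\delta^{1+c}\le D\le\delta$,*
$$R(\delta,D)=(1-D/\delta)\big(H(\delta)+O(\delta^{1+c})\big).$$

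The lower bound is Theorem 2, and the upper bound is proved in the Appendix. For $D=\alpha\delta$ with fixed $\alpha\in(0,1)$, the optimum exceeds Shannon's bound by $\alpha\log(1/\alpha)+o(1)$ tests per expected defective.

The line $(1-D/\delta)H(\delta)$ is also the optimal rate for lossy compression with linear encoders over $\mathbb F_2$. Wu [11] proved this, answering a question of Massey and extending a result of Ancheta. Theorems 2 and 9 give an approximate counterpart for OR measurements.

## 4 Future Work

We have not determined $R(\delta,D)$ exactly for fixed $\delta<\delta_c$. A first question is whether mixing 3-stars with individual tests and untested items is optimal just below the cutoff. For $\delta<\delta_c$ and $D$ very close to zero, the disguised-item argument of [2] is stronger than our bounds, and it would be useful to combine the two. It is also natural to ask how the cutoff moves when false positives and false negatives have different costs.

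## Appendix: Proof of the Upper Bound in Theorem 9

We use random coding with Gallager's bound, as applied to group testing by Atia and Saligrama [3]. Fix a small $\delta$ and put
$$x_0=\delta^{1/600},\qquad\eta=\sqrt{x_0},\qquad L=\log(1/\delta),\qquad K=\delta n.$$
Use $t=\lceil K(\log(e/\delta)+\eta)\rceil$ tests. Place each item in each test independently with probability $p$, where $(1-p)^K=1/2$. The decoder returns any set consistent with the outcomes whose size is within $n^{2/3}$ of $K$, or the empty set if there is none. The true defective set $S$ has such a size with probability $1-o(1)$; condition on such an $S$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $\alpha$ below.

Fix $T\subseteq S$ with $|S\setminus T|=\alpha|S|$, where $\alpha\ge x_0$. A possible output meeting $S$ in $T$ has the form $T\cup U$, with $U$ disjoint from $S$ and $|U|=\alpha K+O(n^{2/3})$. Fix $|U|$ as well.

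Given the columns of $S$, a specified $T\cup U$ is consistent with probability $\prod_aV_a$, where the $V_a$ are i.i.d. With $y=2^{-\alpha}$, their law is as follows, up to $o(1)$ in each entry:

| Test $a$ | Probability | $V_a$ |
|---|---|---|
| misses $S$ | $1/2$ | $y$ |
| meets $S$ but not $T$ | $(2^\alpha-1)/2$ | $1-y$ |
| meets $T$ | $1-2^{\alpha-1}$ | $1$ |

For this law, $\mathbb EV=y$. The last two rows give
$$\operatorname{Var}\sqrt V\ge\frac{\alpha\ln2}{2}\cdot\frac{1-\alpha}{2}\cdot\Big(1-\frac1{\sqrt2}\Big)^2\ge\frac{\alpha(1-\alpha)}{70}.$$
Since $(\mathbb E\sqrt V)^2=y-\operatorname{Var}\sqrt V$, we get $\mathbb E\sqrt V\le2^{-\alpha/2-\alpha(1-\alpha)/100}$.

There are $N\le2^{\alpha K\log(e/(\alpha\delta))+o(n)}$ choices of $U$. The probability that one of them is consistent is at most
$$\mathbb E\min\Big\{1,\ N\prod_aV_a\Big\}\le\sqrt N\,\big(\mathbb E\sqrt{V_a}\big)^t.$$
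There are at most $2^{KH(\alpha)+o(n)}$ choices of $T$. Since $\alpha\log(1/\alpha)\le H(\alpha)$, the total probability for these sizes is at most $2^{Kf(\alpha)+o(n)}$, where
$$f(\alpha)=\tfrac32H(\alpha)-\tfrac12\eta\alpha-\tfrac1{100}\alpha(1-\alpha)L.$$

Put $x=\min\{\alpha,1-\alpha\}$, so that $H(\alpha)\le2x\log(1/x)$ and $\alpha(1-\alpha)\ge x/2$.

- If $x\ge x_0$, then $\log(1/x)\le L/600$, so $f(\alpha)\le-\eta x_0/2$.
- If $\alpha>1-x_0$, then $f(\alpha)\le3x_0\log(1/x_0)-\eta/4<0$ for small $\delta$.

There are only polynomially many choices of the sizes. So with probability $1-o(1)$, the output misses at most $x_0|S|$ defectives, and hence makes at most $2x_0K+o(n)$ mistakes. For large $n$, some fixed design therefore has $\operatorname{Err}\le3x_0\delta n$.

Take disjoint copies of this design and add untested items. For $3x_0\delta\le D\le\delta$, this gives
$$R(\delta,D)\le\frac{1-D/\delta}{1-3x_0}\,\delta\big(\log(e/\delta)+\eta\big).$$
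Since $\delta\log(e/\delta)=H(\delta)+O(\delta^2)$ and $x_0L=O(\eta)$, the theorem holds with $c=1/1200$. ∎

## References

[1] A. Agarwal, S. Jaggi and A. Mazumdar, "Novel impossibility results for group-testing," arXiv:1801.02701, 2018.

[2] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inform. Theory*, vol. 65, 2019. arXiv:1801.08590.

[3] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. Inform. Theory*, vol. 58, pp. 1880–1901, 2012.

[4] W. H. Bay, E. Price and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[5] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, pp. 436–440, 1943.

[6] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

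[7] G. Koliander and G. Pichler, "Modelling the utility of group testing for public health surveillance," arXiv:2109.05378.

[8] J. Scarlett and V. Cevher, "How little does non-exact recovery help in group testing?," *Proc. IEEE ICASSP*, 2017.

[9] N. Tan, W. Tan and J. Scarlett, "Performance bounds for group testing with doubly-regular designs," arXiv:2201.03745.

[10] P. Ungar, "The cutoff point for group testing," *Comm. Pure Appl. Math.*, vol. 13, pp. 49–54, 1960.

[11] Y. Wu, "Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta–Massey," arXiv:2608.22837, 2026.
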